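# Unbiased sensitivity analysis of Feynman-Kac models at a cost independent of the time horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Coquelin, Deguest and Munos combined infinitesimal perturbation analysis with a particle method to estimate the gradient of a Feynman-Kac flow, and proved consistency at each fixed time. For contracting dynamics, we construct from the same ingredients an exactly unbiased estimator. All its moments and its expected total cost are bounded independently of the time horizon, and the construction applies to derivatives of any order. The state space and the log-potentials may be unbounded, and the transitions need not have densities. The result covers the autoregressive and stochastic volatility models and, after a change of variables, smooth strongly mixing models with known densities. It also gives unbiased gradients of the normalized log-likelihood whose variance and cost do not grow with the number of observations.

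## Introduction

Take a Hidden Markov Model (HMM) whose state is simulated by $X_p=F_{p,\theta}(X_{p-1},U_p)$, and let $G_{p,\theta}(x)$ be the likelihood of the $p$-th observation in state $x$. The filter at time $n$ is the Feynman-Kac (F-K) flow

$$\hat\eta_n(f)=\frac{\mathbb E\big[f(X_n)\prod_{p=1}^nG_p(X_p)\big]}{\mathbb E\big[\prod_{p=1}^nG_p(X_p)\big]}.\tag{1}$$

Gradient methods for identifying $\theta$ need the derivatives of such flows for large $n$.

Coquelin, Deguest and Munos [3, Theorem 2] differentiate along the simulated paths, a technique called infinitesimal perturbation analysis (IPA), and let $N$ particles carry the derivatives. Their estimator costs $O(nN)$ and converges in probability as $N\to\infty$ with $n$ fixed. It is biased, however, and the convergence need not be uniform in $n$ (Section 1.3). Later work falls into three groups.

The first uses backward kernels. Under mixing conditions, Del Moral, Doucet and Singh [7] prove time-uniform $L^q$ bounds for an estimator of cost $O(N^2)$ per step, and Tadić and Doucet [17] bound its bias by $C/N$. Olsson and Westerborn Alenlöv [14] reach cost $O(N)$ per step, with a time-uniform asymptotic variance under strong mixing. Dau and Chopin [4] replace density evaluations by couplings. These methods need a state to have several possible predecessors. For $X_p=X_{p-1}/3\pm1$ the present determines the past, and they reduce to tracing ancestral lines.

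The second uses a window of the data. It includes the buffered gradients of Aicher et al. [1] and the lagged estimators that Del Moral, Gerber and Jasra [8] analyze on non-compact spaces. Here the bias is small but not zero.

The third removes the bias. Glynn and Rhee [10] do this for equilibrium expectations of Markov chains without potentials, and Wang and Rhee [18] for their derivatives. For F-K models, Middleton et al. [13] and Karjalainen, Lee, Singh and Vihola [11] couple particle algorithms run over the whole record. The latter obtain unbiased scores at expected cost $O(n\log n)$ under strong mixing.

Our contribution is a random variable $\Gamma_n$ such that

$$\mathbb E\,\Gamma_n=\nabla\hat\eta_n(f),\qquad \mathbb E|\Gamma_n|^q\le C_q,\qquad \mathbb E[\mathrm{cost}(\Gamma_n)^2]\le C,$$

with constants independent of $n$, and likewise for higher derivatives. An average of $N$ copies has no bias, error $O(N^{-1/2})$ and expected total cost $O(N)$. We know of no earlier estimator with these three properties, even under strong mixing. Forgetting of the initial condition is not assumed.

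Section 1 describes the models and the particle tools. Section 2 constructs the estimator and proves the theorem. Its main step is a repeated exchange of noise between two paths, which makes the contribution of the remote past small for typical samples. Section 3 gives applications, and the Appendix proves the technical estimates.

## Notations

- The parameter lies in an open ball $\Theta\subset\mathbb R^{n_\theta}$ and is often omitted. The symbols $\nabla$ and $\partial^\alpha$ denote total derivatives in $\theta$ at fixed noise. The norm $\|\cdot\|_{C^k}$ is the supremum over $\Theta$ of the derivatives of orders $0$ to $k$.
- The state space $E$ is a measurable space with a jointly measurable metric $d$ and a base point $o$. We write $|x|=d(x,o)$.
- $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The constant $C$ may change from line to line.
- The following have unit cost: an arithmetic operation, a draw of a noise or uniform variable, and one step of a path. A step includes evaluating $F_p$, $G_p$ and $f$ and propagating their derivatives to the required order.

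## 1 F-K models and the gradient estimation problem

### 1.1 Feynman-Kac models

Let $X_0=o$ and $X_p=F_p(X_{p-1},U_p)$, where the $U_p$ are independent with law $\nu$. The map $F_1$ generates the initial distribution. The potentials are $G_p=e^{g_p}$. All of $F_p$, $g_p$ and $f$ are measurable and may depend on $\theta$.

A point $x$, a time $s$ and a noise sequence $u$ determine a path $x_s=x$, $x_p=F_p(x_{p-1},u_p)$, with weights

$$W_{s,t}(x,u)=\prod_{p=s+1}^tG_p(x_p).$$

Fix $n$. For $0\le s\le n$, the model restarted from $o$ at time $s$ gives the following law to $u=u_{s+1:n}$:

$$\mathbb Q_s(du)=Z^{-1}W_{s,n}(o,u)\,\nu^{\otimes(n-s)}(du),\qquad Z=\mathbb E\,W_{s,n}(o,U).$$

Put $I_s=\mathbb Q_s(f(x_n))$. Then $I_0=\hat\eta_n(f)$ and $I_n=f(o)$, so

$$\hat\eta_n(f)=f(o)+\sum_{\ell=1}^n\Delta_\ell,\qquad \Delta_\ell=I_{n-\ell}-I_{n-\ell+1}.\tag{2}$$

Following Glynn and Rhee [10], we shall estimate this sum by randomizing the lag $\ell$.

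### 1.2 Interacting particle methods

A *run* starts $K$ particles from $o$ at time $s$. At each time $p=s+1,\dots,n$, it draws $K$ parents independently according to the current weights, moves them with fresh noise, and weights them by $G_p$. It returns the product $\hat Z$ of the successive mean weights, and the noise history $\hat u$ of one particle drawn according to the final weights. If $s=n$, the history is empty and $\hat Z=1$.

Let $\mu_s$ be the law of $\hat u$. The unbiasedness of unnormalized particle measures [6, Section 7.4], applied to noise histories, states that for bounded $\psi$

$$\mathbb E[\hat Z\psi(\hat u)]=Z\,\mathbb Q_s(\psi).\tag{3}$$

To remove the factor $Z$ we use the coupled independent Metropolis-Hastings method of [13], studied for unbounded weights in [5]. Take independent runs $(\hat Z^i,u^i)_{i\ge1}$ and independent uniform variables $\omega_i$ on $[0,1]$. Start two chains of indices at $j_2=1$ and $j'_2=2$. For $i\ge3$, put $j_i=i$ if $\omega_i\hat Z^{j_{i-1}}\le\hat Z^i$, and $j_i=j_{i-1}$ otherwise. Update $j'_i$ by the same rule. Define

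$$T=\min\{i\ge3:\ \omega_i\max(\hat Z^1,\hat Z^2)\le\hat Z^i\},$$

$$\hat{\mathbb Q}_s=\delta_{u^1}+\Big(1\wedge\frac{\hat Z^2}{\hat Z^1}\Big)\sum_{i=2}^{T-1}\big(\delta_{u^{j'_i}}-\delta_{u^{j_i}}\big).\tag{4}$$

This signed measure takes $T$ runs to compute. Proposition 4 shows that its mean is $\mathbb Q_s$.

### 1.3 Gradient estimation along ancestral lines

The estimator of [3] is the particle version of the identity

$$\nabla\hat\eta_n(f)=\mathbb Q_0\big(\nabla[f(x_n)]\big)+\mathrm{Cov}_{\mathbb Q_0}\big(f(x_n),R_n\big),\qquad R_n=\sum_{p=1}^n\nabla[g_p(x_p)].$$

Old terms of $R_n$ add little to the covariance, but they keep adding variance to its estimate. This effect is well known [15], and the following example shows it explicitly.

Take $F_p(x,u)=u$ with $u$ uniform on $\{-1,1\}$, $g_p(x)=\theta x$ and $f(x)=x$. The gradient at $\theta=0$ equals $1$, and the estimator is the empirical covariance of $x_n$ and $R_n$. Multinomial selection multiplies empirical covariances by $b=1-1/N$ in conditional mean. The expected empirical variance $v_p$ of $R_p$ therefore satisfies $v_p=b(v_{p-1}+b)$ and tends to $Nb^2$.

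Before the last selection, the empirical covariance has mean $b$ and, by sign symmetry, variance at least $v_{n-1}/N$. The estimator thus has mean $b^2$, and its variance has lower limit at least $b^4$ as $n\to\infty$. No number of particles makes it accurate at all times.

## 2 A method for unbiased gradient estimation of F-K flows

Let $r\ge1$ be the order of differentiation.

**Assumption 1.** There are constants $a\in(0,1)$, $c\ge1$, $D\ge0$, $\kappa_p\ge1$, and a function $\xi\ge1$ with $\nu(e^{\lambda\xi})<\infty$ for all $\lambda$, such that the following hold for $\theta\in\Theta$ and $1\le p\le n$.

- **(A1)** $d(F_p(x,u),F_p(y,u))\le a\,d(x,y)$ and $|F_p(o,u)|\le\xi(u)$.
- **(A2)** $g_p(x)\le c(1+|x|)$, and
$$|g_p(x)|\le\kappa_pe^{c|x|},\qquad |g_p(x)-g_p(y)|\le\kappa_pe^{c(|x|\vee|y|)}d(x,y).$$
The two displayed bounds also hold for $f$, with $\kappa_n$.
- **(A3)** Along any path started from $o$ at a time $s\le p$, the map $\theta\mapsto g_p(x_p)$ is $C^{r+1}$, with norm at most $\kappa_p\exp(c\max_{s<i\le p}\xi(u_i))$. An empty maximum equals $1$. The same holds for $f(x_n)$, with $p=n$.
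- **(A4)** $\sum_{p=s+1}^t\kappa_p\le c(t-s)+D(n-s)^{1/4}$ for $0\le s<t\le n$.

Condition (A4) holds with $D=0$ when $\kappa_p\le c$. Its second term allows unbounded observations.

Fix $\theta_0\in\Theta$, a multi-index $\alpha$ with $|\alpha|\le r$, and a lag $\ell\le n$. Put $s=n-\ell$. Consider pairs $v=(u_{s+1:n},\tilde u_{s+2:n})$, which drive paths $x$ and $\tilde x$ started from $o$ at times $s$ and $s+1$. Set

$$\Pi_\theta=\mathbb Q_s\otimes\mathbb Q_{s+1},\qquad w_\theta(v)=W_{s,n}(o,u)\,W_{s+1,n}(o,\tilde u),\qquad \varphi_0(v)=f(x_n)-f(\tilde x_n).$$

Then $\Delta_\ell=\Pi_\theta(\varphi_0)$. We replace $\varphi_0$, which is of order one, by a small function with the same mean.

**Exchanging the noise.** For $s+1\le t\le n$, let $S_t$ exchange $u_p$ and $\tilde u_p$ for all $p>t$. Define

$$J_t=\log w-\log w\circ S_t,\qquad H_t=\tanh(J_t/2).$$

The involution $S_t$ preserves the product measure $\nu^{\otimes(2\ell-1)}$. It also preserves the function

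$$w(1-H_t)=\frac{2w\,(w\circ S_t)}{w+w\circ S_t}.$$

Hence, for every $\Pi_\theta$-integrable $\varphi$,

$$\Pi_\theta\big((1-H_t)\varphi\big)=\tfrac12\Pi_\theta\big((1-H_t)(\varphi+\varphi\circ S_t)\big).\tag{5}$$

This is detailed balance for Barker's rule [2]. Symmetries between two replicas are classical in statistical mechanics [12], and exchanges between replicas are used in [20] to reduce the variance of covariance estimates. Here we iterate the exchange at well separated random times.

Let $m=\lfloor\sqrt\ell/2\rfloor$. For $1\le i\le m$, draw independently a *cut* $t_i$, uniform on

$$\{s+(2i-2)m+1,\dots,s+(2i-1)m\}.$$

The cuts are at distance at least $m$ from each other and from $n$. Define $\varphi_i=\varphi_{i-1}H_{t_i}$ and

$$\Psi_\theta=\varphi_m+\frac12\sum_{i=1}^m(1-H_{t_i})\big(\varphi_{i-1}+\varphi_{i-1}\circ S_{t_i}\big).\tag{6}$$

Since $\varphi_0=\varphi_m+\sum_i(1-H_{t_i})\varphi_{i-1}$, equation (5) gives, for all cuts and all $\theta$,

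$$\Pi_\theta(\Psi_\theta)=\Delta_\ell(\theta).\tag{7}$$

The first term of (6) contains $m$ factors of modulus less than one. The other terms are small because, by contraction, $\varphi_{i-1}$ is almost odd under $S_{t_i}$.

**Differentiating.** Put $\Lambda_\theta=w_\theta/w_{\theta_0}$ and

$$\chi(v^0,\dots,v^r)=\partial^\alpha\Big[\Psi_\theta(v^0)\Lambda_\theta(v^0)\sum_{k=0}^r\prod_{i=1}^k\big(1-\Lambda_\theta(v^i)\big)\Big]_{\theta=\theta_0}.\tag{8}$$

For the gradient, with $r=1$, this reads

$$\chi=\nabla\Psi(v^0)+\Psi(v^0)\big(R(v^0)-R(v^1)\big),\qquad R=\nabla\log w.$$

These quantities are computed by the IPA recursions of [3].

**Sampling.** Let $K_\ell=\lceil\exp(\ell^{1/3})\rceil$. At $\theta_0$, with $K_\ell$ particles, generate $r+1$ copies of $\hat{\mathbb Q}_s\otimes\hat{\mathbb Q}_{s+1}$ and call them $\hat\Pi^0,\dots,\hat\Pi^r$. The $2r+2$ factors and the cuts are all independent. Set

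$$\hat\Delta_\ell=(\hat\Pi^0\otimes\dots\otimes\hat\Pi^r)(\chi).$$

Finally, draw an independent integer $L\ge1$ with $\mathbb P(L=\ell)=\pi_\ell\propto K_\ell^{-3}$, and define

$$\Gamma_n=\partial^\alpha f(o)\big|_{\theta_0}+\mathbf 1_{L\le n}\,\hat\Delta_L/\pi_L.\tag{9}$$

**Theorem 1 (Unbiased sensitivity at a cost independent of the horizon).** *Under Assumption 1, the map $\theta\mapsto\hat\eta_n(f)$ is $C^r$. For all $\theta_0\in\Theta$, $|\alpha|\le r$ and $q\ge2$,*

$$\mathbb E\,\Gamma_n=\partial^\alpha\hat\eta_n(f)\big|_{\theta_0},\qquad \|\Gamma_n\|_q\le C_q,\qquad \mathbb E[\mathrm{cost}(\Gamma_n)^2]\le C.$$

*For every $N\ge1$, the average $\bar\Gamma_n^N$ of $N$ independent copies has expected cost at most $CN$ and satisfies*

$$\big\|\bar\Gamma_n^N-\partial^\alpha\hat\eta_n(f)|_{\theta_0}\big\|_q\le C_qN^{-1/2}.$$

*The constants depend only on $q,r,a,c,D,\Theta$ and the law of $\xi(U_1)$. In particular they do not depend on $n$.*

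*Proof.* By (A1) and (A2), $w_\theta$ is at most $\exp(C\sum\xi)$ uniformly in $\theta$, the sum running over the entries of $v$. By (A3), the derivatives of $w_\theta$ and $\Psi_\theta$ satisfy a bound of the same form for fixed $\ell$. We may therefore differentiate under the integrals. In particular $\Delta_\ell$ is $C^r$, and $\chi$ is integrable under $\Pi_{\theta_0}^{\otimes(r+1)}$.

Put $z(\theta)=\Pi_{\theta_0}(\Lambda_\theta)$. By (7), the bracket in (8) has integral

$$\Delta_\ell\,z\sum_{k=0}^r(1-z)^k=\Delta_\ell\big(1-(1-z)^{r+1}\big).$$

Since $z(\theta_0)=1$, we obtain, for all cuts,

$$\Pi_{\theta_0}^{\otimes(r+1)}(\chi)=\partial^\alpha\Delta_\ell(\theta_0).\tag{10}$$

By Proposition 4, each of the $2r+2$ signed measures has the form $\sum_ic_i\delta_{u^i}$, with $\sum_i\|c_i\|_{2q}\le C_q$. Expand their product. For each fixed choice of indices, the argument of $\chi$ has law $(\mu_s\otimes\mu_{s+1})^{\otimes(r+1)}$. The Minkowski and Cauchy-Schwarz inequalities, and the independence of the factors, give

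$$\|\hat\Delta_\ell\|_q\le C_q\|\chi\|_{2q}.\tag{11}$$

The right-hand norm is taken under that law and the law of the cuts. Inequality (11) holds with any measurable function in place of $\chi$.

By Proposition 4, independence and a monotone class argument, the product of the signed measures has mean $\Pi_{\theta_0}^{\otimes(r+1)}$ on bounded functions. Proposition 5 states that

$$\|\chi\|_{2q}\le C_{q,k}K_\ell^{-k}\quad\text{for every }k.$$

We may thus truncate $\chi$, apply (11) to the remainder, and pass to the limit. With (10), this gives $\mathbb E\hat\Delta_\ell=\partial^\alpha\Delta_\ell(\theta_0)$. Unbiasedness follows from (2).

Taking $k=3$, we get

$$\mathbb E\big|\mathbf 1_{L\le n}\hat\Delta_L/\pi_L\big|^q=\sum_{\ell\le n}\pi_\ell^{1-q}\,\mathbb E|\hat\Delta_\ell|^q\le C_q\sum_{\ell\ge1}K_\ell^{-3}<\infty.$$

The first term of (9) is bounded by (A3), since $\kappa_n\le c+D$.

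A run costs $O(\ell K_\ell)$. One value of $\chi$ requires $O(m^2+1)$ paths of length at most $\ell$, and so costs $O(\ell^2)$. Given $L=\ell$, the total cost is therefore at most $C\ell^2K_\ell$ times the product of the $2r+2$ independent variables $T$. By Proposition 4,

$$\mathbb E[\mathrm{cost}(\Gamma_n)^2]\le C\sum_{\ell\ge1}\ell^4K_\ell^{-1}<\infty.$$

The bound for $\bar\Gamma_n^N$ follows from the Marcinkiewicz-Zygmund inequality. □

In pseudo-code, one copy of the estimator is obtained as follows.

1. Draw $L$. If $L>n$, return $\partial^\alpha f(o)$.
2. Draw the cuts in the window $[n-L,n]$.
3. With $K_L$ particles, compute (4) $r+1$ times from each of the starting times $n-L$ and $n-L+1$.
4. Integrate (8) against the product of these measures and return (9).

The algorithm uses none of $a,c,D,\kappa_p,\xi$, and it reads only the last $L$ potentials.

## 3 Applications

### 3.1 Remarks on the assumption and the implementation

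Condition (A3) follows from ordinary smoothness. Suppose that $E$ is a separable Banach space, $o=0$, and (A1) holds. Suppose that $F_p$, $g_p$ and $f$ are $C^{r+1}$ in $(\theta,x)$, with derivatives bounded by $e^{c(|x|+\xi(u))}$, $\kappa_pe^{c|x|}$ and $\kappa_ne^{c|x|}$ respectively.

The $k$-th derivative of $x_p$ is then $\partial_xF_p$ applied to the $k$-th derivative of $x_{p-1}$, plus terms involving only derivatives of $x_{p-1}$ of lower order. We have $\|\partial_xF_p\|\le a$ and $|x_p|\le\max_i\xi(u_i)/(1-a)$. Induction on $k$ and the chain rule give (A3), with a larger $c$.

Assumption 1 asks for contraction and one extra derivative, which the fixed-time result of [3] does not need. The past observations must also remain accessible. The constants in our proof are large, and we make no claim about numerical performance at moderate budgets.

### 3.2 Gradient evaluation and parameter identification in HMMs

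**Example 3.1 (Autoregressive and stochastic volatility models).** The two test models of [3] share the stationary Gaussian signal $X_p=\phi X_{p-1}+\sigma U_p$. Up to constants, their log-potentials are

$$g_p(x)=-\log\beta-\frac{(y_p-\rho x)^2}{2\beta^2},\qquad g_p(x)=-\log\beta-\frac x2-\frac{y_p^2e^{-x}}{2\beta^2}.$$

Let the closure of $\Theta$ lie in $\{|\phi|<1,\ \beta>0\}$, and let $f$ and its derivatives grow at most exponentially. Then (A1)-(A3) hold with $\xi(u)=C(1+|u|)$ and $\kappa_p=C(1+y_p^2)$. Theorem 1 is therefore uniform in $n$ on every bounded record.

Now let the data come from either model, with true coefficient $|\phi^*|<1$. Resampling the innovation at lag $j$ changes $\kappa_p$ by $O(|\phi^*|^j)$ in every $L^q$. Burkholder's inequality, applied to the martingale projections at each lag, gives

$$\Big\|\sum_{p=s+1}^{s+k}(\kappa_p-\mathbb E\kappa_p)\Big\|_{20}\le C\sqrt k.$$

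Choose $c\ge1+\mathbb E\kappa_1$. A union bound over $j=n-s$ and $k=t-s$ yields

$$\mathbb P(\text{(A4) fails})\le C\sum_{j\ge1}\sum_{k\le j}\frac{k^{10}}{(k+Dj^{1/4})^{20}}\le CD^{-10}.$$

So for each $\varepsilon>0$ there are constants such that, for every $n$, the bounds of Theorem 1 hold on a set of records of probability at least $1-\varepsilon$. Unbiasedness holds for every record, since any finite record satisfies (A4) for some $D$.

**Example 3.2 (Singular transitions).** Assumption 1 requires no regularity of $\nu$. It allows $X_p=\theta X_{p-1}\pm1$ with $\theta$ near $1/3$, whose kernels at distinct parameters are in general mutually singular. After a change of norm, it also allows any stable linear system with degenerate Gaussian noise, for $\Theta$ small enough.

**Example 3.3 (Strong mixing).** On a standard Borel space, let the transitions have known densities $k_p(x',x)$ with respect to a probability $\nu$ that can be sampled. Suppose that $\log k_p$, $\log G_p$ and $f$ are uniformly bounded in $C^{r+1}$. Take pairs as states, with

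$$F_p((x',x),u)=(x,u),\qquad g_p(x',x)=\log k_p(x',x)+\log G_p(x),$$

$$d((x',x),(y',y))=\max\big(\tfrac12\mathbf 1_{x'\ne y'},\mathbf 1_{x\ne y}\big).$$

The flow is unchanged, and Assumption 1 holds with $a=1/2$ and $D=0$. Under this smoothness, Theorem 1 thus covers the strongly mixing models used in [7, 11, 14], with no contraction of the original dynamics.

For parameter identification, the quantity of interest is the log-likelihood $l_n=\log\mathbb E\prod_{p\le n}G_p(X_p)$.

**Theorem 2 (Unbiased log-likelihood derivatives).** *Assume (A1)-(A3) with $\kappa_p\le c$. For $|\alpha|\le r$, there is an unbiased estimator of $n^{-1}\partial^\alpha l_n(\theta_0)$ whose moments and expected cost are bounded independently of $n$.*

*Proof.* For $b\in[0,1]$, let $\hat\eta_p^{\,b}$ be the flow at time $p$ with its last potential replaced by $G_p^b$. Differentiating the logarithm of its normalizing constant in $b$ gives the path sampling identity [9]

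$$l_p-l_{p-1}=\int_0^1\hat\eta_p^{\,b}(g_p)\,db.$$

With $f=g_p$, all these models satisfy Assumption 1 with the same constants and $D=0$. By Theorem 1, the $\theta$-derivatives of the integrand are uniformly bounded, so we may differentiate under the integral. Draw $(p,b)$ uniformly on $\{1,\dots,n\}\times[0,1]$ and return the estimator (9) for $\hat\eta_p^{\,b}(g_p)$. □

In particular, $nN$ copies give an unbiased estimate of the score $\nabla l_n$, with variance $O(n/N)$ and expected cost $O(nN)$.

## 4 Appendix

Fix $1\le\ell\le n$ and put $K=K_\ell$. All times below lie in $[n-\ell,n]$, and all expectations are taken at $\theta_0$. In Propositions 1 to 4, $s$ is any time in this window. We write $y\lesssim y'$ for $y\le\exp(C\ell^{1/4})\,y'$, and $\xi_p$ for $\xi(u_p)$.

Put $\bar\kappa_p=\sum_{i=p+1}^n\kappa_ia^{(i-p)/2}$. By (A4),

$$\max_{n-\ell<p\le n}\kappa_p\le C\ell^{1/4},\qquad \max_p\bar\kappa_p\le C\ell^{1/4},\qquad \sum_p\bar\kappa_p\le C\ell.\tag{12}$$

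A path started from $x$ at time $s$ satisfies $|x_p|\le\bar x_p$ for all $\theta$, where $\bar x_s=|x|$ and $\bar x_p=a\bar x_{p-1}+\xi_p$. Define $\epsilon>0$ by $e^{c\epsilon}=a^{-1/2}$. Given a threshold $B>\epsilon$, say that a time $i\ge p$ *disturbs* $p$ if

$$\bar x_i>B+\epsilon(i-p).$$

Let $\mathcal N_{s,t}$ be the number of times in $[s,t]$ disturbed by some $i\le t$. It depends only on the noise up to $t$. Define also the event

$$\mathcal C_{p,t}=\Big\{\sum_{j=p+1}^ia^{i-j}\xi_j\le B+\epsilon(i-p)\ \text{ for all }p<i\le t\Big\},$$

which depends only on $u_{p+1:t}$. If no $i\le t$ disturbs $p$, then $|x_p|\le B$ and $\mathcal C_{p,t}$ holds.

On $\mathcal C_{p,t}$, consider two paths started at time $p$ from points with $|y|,|y'|\le\varrho$. At time $i$ they are within $\varrho+B+\epsilon(i-p)$ of $o$, and within $2\varrho a^{i-p}$ of each other. By (A2), for all $\theta$,

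$$|\log W_{p,t}(y,u)-\log W_{p,t}(y',u)|\le2\varrho\,e^{c(\varrho+B)}\,\bar\kappa_p.\tag{13}$$

Our use of undisturbed times is in the spirit of Ruelle's estimates for unbounded spins [16]. Drift arguments for particle normalizing constants appear, together with a minorization condition, in [19].

**Proposition 1 (Bounds on the weights).** *There are constants $C_0,C_1,\varrho_0$ with the following properties.*

1. *For $\varrho\ge\varrho_0$ and $|y|\le\varrho$,*
$$\mathbb E\big[W_{s,t}(y,U)\mathbf 1_{|x_t|\le\varrho}\big]\gtrsim e^{-C_0(t-s)}.$$
*Only the constant implicit in $\gtrsim$ depends on $\varrho$.*
2. *For every $A>0$ there is a threshold $B$ such that*
$$\mathbb E\big[W_{s,t}(x,U)e^{A\mathcal N_{s,t}}\big]\le e^{C_A|x|+C_1(t-s)}.$$

*Proof.* 1. Choose $\xi_0$ with $\nu(\xi\le\xi_0)\ge1/2$, and put $\varrho_0=\xi_0/(1-a)$. With probability at least $2^{-(t-s)}$, all the $\xi_p$ are at most $\xi_0$. Then $|x_p|\le\varrho$ throughout, and $|x_p|\le\varrho_0+1$ after a number of steps depending only on $\varrho$ and $a$. Hence

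$$\log W_{s,t}\ge-e^{c(\varrho_0+1)}\sum_{p=s+1}^t\kappa_p-C_\varrho\,\ell^{1/4}.$$

By (A4), the claim holds with $C_0=\log2+ce^{c(\varrho_0+1)}$.

2. A time $i$ disturbs at most $(\bar x_i-B+\epsilon)_+/\epsilon$ times. With $B'=(1-a)(B-\epsilon)$,

$$(\bar x_i-B+\epsilon)_+\le a^{i-s}|x|+\sum_{j=s+1}^ia^{i-j}(\xi_j-B')_+.$$

Summing over $i$, and using $g_p\le c(1+|\cdot|)$, we find a constant $C'$ independent of $B$ such that

$$\mathcal N_{s,t}\le C'\Big(|x|+\sum_{j=s+1}^t(\xi_j-B')_+\Big),\qquad \log W_{s,t}\le C'\Big(|x|+\sum_{j=s+1}^t\xi_j\Big).$$

By dominated convergence, $\nu(e^{C'\xi+AC'(\xi-B')_+})\le2\nu(e^{C'\xi})$ for $B$ large. Take $C_1=\log(2\nu(e^{C'\xi}))$. □

We shall also use a drift inequality. Put $\zeta(x,u)=1+a|x|+\xi(u)$, so that $|F_p(x,u)|\le\zeta$ and $G_p(F_p(x,u))\le e^{c\zeta}$. Suppose that $0<a\lambda'<\lambda$. Then for every $\delta>0$ there are $C$ and $\varrho\ge\varrho_0$ such that

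$$\mathbb E\,e^{\lambda'\zeta(x,U)}\le\delta e^{\lambda|x|}+C\mathbf 1_{|x|\le\varrho},\tag{14}$$

because the left side is a constant times $e^{a\lambda'|x|}$.

**Proposition 2 (Normalizing constants).** *Put $h_{p,t}(x)=\mathbb E\,W_{p,t}(x,U)$ and $Z_t=h_{s,t}(o)$. For $s\le p\le t$,*

$$Z_p\lesssim e^{C_0(t-p)}Z_t,\qquad h_{p,t}(x)\lesssim e^{C|x|}Z_t/Z_p.$$

*Proof.* Let $\gamma_p(\psi)=\mathbb E[W_{s,p}(o,U)\psi(x_p)]$. Apply (14) with $\lambda$ large, $\lambda'=\lambda+c$ and $\delta=e^{-C_0-1}$. This fixes $\varrho$. With $V=e^{\lambda|\cdot|}$ and $b_p=\gamma_p(|x|\le\varrho)$, we get

$$\gamma_{p+1}(V)\le\delta\gamma_p(V)+Cb_p,\qquad \gamma_s(V)=b_s=1.$$

Part 1 of Proposition 1 gives $b_i\lesssim e^{C_0(p-i)}b_p$ for $i\le p$. Therefore

$$b_p\le Z_p\le\gamma_p(V)\le C\sum_{i=s}^p\delta^{p-i}b_i\lesssim b_p.\tag{15}$$

The first claim follows.

For the second, choose $B$ as in part 2 of Proposition 1, with $A=C_0+C_1+1$. Start a path from $x$ at time $p$. Let $\tau$ be the first time in $[p,t]$ that no $i\le t$ disturbs, and put $\tau=t$ if there is none.

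On $\{\tau=j\}$ we have $\mathcal N_{p,j}\ge j-p$. This is clear for $j=t$. For $j<t$, any $i\in[j,t]$ that disturbed a time before $j$ would also disturb $j$. So each time in $[p,j)$ is disturbed by some $i<j$.

Put $\bar h_j=\mathbb E[W_{j,t}(o,U)\mathbf 1_{\mathcal C_{j,t}}]$, with $\bar h_t=1$. Split according to $\tau$, and use (13) and independence:

$$h_{p,t}(x)\lesssim\sum_{j=p}^t\mathbb E\big[W_{p,j}(x,U)\mathbf 1_{\mathcal N_{p,j}\ge j-p}\big]\,\bar h_j\le e^{C|x|}\sum_{j=p}^te^{-(C_0+1)(j-p)}\,\bar h_j.$$

For $|y|\le\varrho$, part 1 of Proposition 1 and (13) give $h_{p,t}(y)\gtrsim e^{-C_0(j-p)}\bar h_j$ for every $j\in[p,t]$. Hence

$$h_{p,t}(x)\lesssim e^{C|x|}\inf_{|y|\le\varrho}h_{p,t}(y).$$

The infimum is at most $Z_t/b_p$, because $Z_t=\gamma_p(h_{p,t})$. We conclude by (15). □

**Proposition 3 (Accuracy of one run).** *For every integer $q\ge2$, $\ \|\hat Z/Z-1\|_q\le C_qK^{-1/4}$.*

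*Proof.* Let $x_p^i$ be the particles at time $p$. Define

$$\hat\gamma_s=\delta_o,\qquad \hat\gamma_p=\frac{\hat Z_{p-1}}K\sum_{i=1}^KG_p(x_p^i)\,\delta_{x_p^i},\qquad \hat Z_p=\hat\gamma_p(1).$$

Thus $\hat Z=\hat Z_n$ and $Z=Z_n$. The numbers $M_p=\max_{s\le i\le p}\|\hat Z_i/Z_i\|_q$ are finite, since $\xi$ has all exponential moments.

Let $V=e^{\lambda|\cdot|}$ with $\lambda$ large. Let $\zeta^i$ be $\zeta$ evaluated at the parent and the noise of $x_p^i$. Jensen's inequality for the empirical mean gives

$$\hat Z_p^{q-1}\hat\gamma_p(V)\le\hat Z_{p-1}^q\Big(\frac1K\sum_ie^{c\zeta^i}\Big)^{q-1}\frac1K\sum_ie^{(c+\lambda)\zeta^i}\le\frac{\hat Z_{p-1}^q}K\sum_ie^{(qc+\lambda)\zeta^i}.$$

The parents are drawn from $\hat\gamma_{p-1}/\hat Z_{p-1}$. By (14) with $\delta=e^{-qC_0-1}$, the conditional mean of the right side is at most

$$\delta\,\hat Z_{p-1}^{q-1}\hat\gamma_{p-1}(V)+C\hat Z_{p-1}^q.$$

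Iterating and using Proposition 2,

$$\mathbb E\big[\hat Z_p^{q-1}\hat\gamma_p(V)\big]\le C\sum_{i=s}^p\delta^{p-i}\,\mathbb E\hat Z_i^q\lesssim(M_pZ_p)^q.\tag{16}$$

Next, write

$$\hat Z_t-Z_t=\sum_{p=s+1}^t\big(\hat\gamma_p(h_{p,t})-\hat\gamma_{p-1}(h_{p-1,t})\big).$$

Given the past, the $p$-th term is $\hat Z_{p-1}$ times the centered mean of the $K$ independent, identically distributed variables $(G_ph_{p,t})(x_p^i)$. By Proposition 2, these are $\lesssim e^{C''\zeta^i}Z_t/Z_{p-1}$, where $C''$ does not depend on the present $\lambda$. Take $\lambda\ge qC''$. By the Marcinkiewicz-Zygmund inequality and (16), the $q$-th absolute moment of the $p$-th term is

$$\lesssim K^{-q/2}(Z_t/Z_{p-1})^q\,\mathbb E\big[\hat Z_{p-1}^{q-1}\hat\gamma_{p-1}(V)\big]\lesssim K^{-q/2}(Z_tM_{p-1})^q.$$

So, for some $\varepsilon\lesssim K^{-1/2}$ and all $t$,

$$\|\hat Z_t/Z_t-1\|_q\le\varepsilon\sum_{p=s}^{t-1}M_p.$$

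Induction gives $M_t\le(1+\varepsilon)^{t-s}$, and then $\|\hat Z/Z-1\|_q\le e^{\ell\varepsilon}-1$. Finally $\ell\varepsilon\le C_qK^{-1/4}$, because $K\ge\exp(\ell^{1/3})$. □

**Proposition 4 (The signed measure).** *For every $q\ge1$, $\ \mathbb E\,T^q\le C_q$. The measure (4) can be written $\sum_{i\ge1}c_i\delta_{u^i}$ with $\sum_i\|c_i\|_q\le C_q$. For bounded $\psi$, $\ \mathbb E\,\hat{\mathbb Q}_s(\psi)=\mathbb Q_s(\psi)$.*

*Proof.* Proposition 3 and the Paley-Zygmund inequality give $\mathbb P(\hat Z\ge Z/2)\ge1/C$. Given the first two runs, $T-2$ is therefore geometric with mean at most $C(1+\max(\hat Z^1,\hat Z^2)/Z)$. Proposition 3 then bounds all moments of $T$. The second claim follows from $|c_i|\le2T\mathbf 1_{i\le T}\le2T^3/i^2$.

Before time $T$, every proposed weight is below $\max(\hat Z^1,\hat Z^2)$. Both chains therefore accept at time $T$ and agree afterwards, so the sum in (4) may be extended to infinity.

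Let $\bar\mu$ be the law of a run. Each chain of runs has the independent Metropolis-Hastings kernel $P$, which preserves the probability $(\hat Z/Z)\bar\mu$. In $\hat{\mathbb Q}_s(\psi)$, the term $i=k+2$ with its prefactor has mean $\bar\mu P^{k+1}\psi-\bar\mu P^k\psi$. Since $\mathbb E\,T<\infty$, summation gives

$$\mathbb E\,\hat{\mathbb Q}_s(\psi)=\lim_{k\to\infty}\bar\mu P^k\psi.$$

The same coupling, with one chain started from $(\hat Z/Z)\bar\mu$, also meets almost surely. The limit is thus $\mathbb E[\hat Z\psi(\hat u)]/Z$, which equals $\mathbb Q_s(\psi)$ by (3). □

**Proposition 5 (Smallness of the exchanged integrand).** *Let $s=n-\ell$. Let $v^0,\dots,v^r$ be independent with law $\mu_s\otimes\mu_{s+1}$, and independent of the cuts. For all $q,k\ge1$, $\ \|\chi\|_q\le C_{q,k}K^{-k}$.*

*Proof.* Call a random variable *negligible* if it satisfies such a bound for all $q$ and $k$.

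Let $\xi^*$ be the largest value of $\xi$ on the entries of $v$. Write $\mathcal M$ for any quantity of the form $\ell^Ce^{C\xi^*}$. It is invariant under exchanges. The entries of $v$ are chosen among at most $2\ell K$ draws from $\nu$, so $\mathbb E\mathcal M^q\le C_qK^2$. By the Cauchy-Schwarz inequality, the product of $\mathcal M$ and a negligible variable is negligible.

*Step 1: rough bounds.* By (A3) and (12), the $C^{r+1}$ norms of $\varphi_0$, $\log w$ and $J_t$ are at most $\mathcal M$, also after exchanges. The derivatives of $\tanh$ are bounded, so the same holds for $H_t$. A derivative of order at most $r+1$ of a product in (6) affects at most $r+1$ factors, and $|H_t|\le1$. Hence

$$\|\Psi\|_{C^{r+1}}\le\mathcal M,\qquad |\chi|\le\|\Psi(v^0)\|_{C^r}\prod_{i=0}^r\mathcal M(v^i).\tag{17}$$

This settles the case $\ell<4$. From now on $\ell\ge4$, so that $m\ge\sqrt\ell/4$.

*Step 2: the sum in (6).* All paths, exchanged or not, stay within $\xi^*/(1-a)$ of $o$. Let $x'$ and $\tilde x'$ be the paths driven by $S_tv$. After time $t$, the path $x'$ has the same noise as $\tilde x$, and $\tilde x'$ has the same noise as $x$. So for $p\ge t$,

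$$d(x'_p,\tilde x_p)+d(\tilde x'_p,x_p)\le\mathcal Ma^{p-t}.$$

By (A2), it follows that $|\varphi_0+\varphi_0\circ S_t|\le\mathcal Ma^{n-t}$. It also follows that, in

$$J_t=\sum_{p>t}\big(g_p(x_p)-g_p(\tilde x'_p)+g_p(\tilde x_p)-g_p(x'_p)\big),$$

the $p$-th term has modulus at most $\mathcal Ma^{p-t}$. This term depends only on the entries of $v$ up to time $p$, so it is unchanged by $S_{t'}$ when $p\le t'$. For $t<t'$ we deduce

$$|H_t\circ S_{t'}-H_t|\le\mathcal Ma^{t'-t}.$$

The spacing of the cuts now gives $|\varphi_{i-1}+\varphi_{i-1}\circ S_{t_i}|\le\mathcal Ma^m$ for all $i$ and $\theta$. Hence

$$\|\Psi\|_{C^0}\le\mathcal M\Big(a^m+\prod_{i=1}^m\|H_{t_i}\|_{C^0}\Big).\tag{18}$$

*Step 3: the product.* Part 1 of Proposition 1 gives $Z\ge e^{-C\ell}$. Part 2, with $A$ large enough, then provides a threshold $B$ such that

$$\mathbb Q_s(\mathcal N_{s,n}>\ell/100)\le e^{(C+C_1-A/100)\ell}\le e^{-\ell}.$$

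By (3) and Proposition 3,

$$\mu_s(\mathcal N_{s,n}>\ell/100)\le2e^{-\ell}+\mathbb P(\hat Z<Z/2)\le C_kK^{-k}\quad\text{for every }k.$$

The same holds with $s+1$ in place of $s$. By (12), there is a constant $C_2$ such that $\bar\kappa_t>C_2$ for at most $\ell/100$ times $t$.

Call $t\in[s+1,n]$ *good* if $\bar\kappa_t\le C_2$ and $t$ is disturbed in neither path. Outside an event with negligible indicator, at most $3\ell/100\le m^2/2$ times fail to be good. We have

$$J_t=\log\frac{W_{t,n}(x_t,u)}{W_{t,n}(\tilde x_t,u)}+\log\frac{W_{t,n}(\tilde x_t,\tilde u)}{W_{t,n}(x_t,\tilde u)}.$$

At a good time, (13) gives $|J_t|\le4Be^{2cB}C_2$ for all $\theta$. Thus $\|H_t\|_{C^0}\le1-\delta$ for a constant $\delta>0$.

Let $\vartheta_i$ be the proportion of good times among the $m$ possible values of $t_i$. Outside the exceptional event, $\sum_i\vartheta_i\ge m/2$. Since the cuts are independent,

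$$\mathbb E\Big[\prod_{i=1}^m\|H_{t_i}\|_{C^0}\,\Big|\,v\Big]\le\prod_{i=1}^m(1-\delta\vartheta_i)\le e^{-\delta m/2}.$$

The product is at most $1$, so the same bound holds for its powers. Both $a^m$ and $e^{-\delta m/2}$ are negligible, because $m\ge\sqrt\ell/4$ and $K\le2\exp(\ell^{1/3})$. By (18), $\|\Psi\|_{C^0}$ is negligible.

*Step 4: derivatives.* The Landau-Kolmogorov interpolation inequality on the ball $\Theta$ states that

$$\|\Psi\|_{C^r}\le C\,\|\Psi\|_{C^0}^{1/(r+1)}\,\|\Psi\|_{C^{r+1}}^{r/(r+1)}.$$

With (17), it shows that $\|\Psi\|_{C^r}$ is negligible, and hence that $\chi$ is negligible. □
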